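\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Cdim}{\mathsf{Cdim}}

\title{Mistake-Bounded Generation without a Growth Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg, Peale and Reingold showed that, given a countable class of languages with prior weights $w_0$ of total at most $W$, one can generate from the $i$th language with at most $f^{-1}(i)+\lfloor\log_2(W/w_0(i))\rfloor$ mistakes. Here $f$ is a growth function that admits languages to their algorithm gradually. We give a proof of a few lines that needs no growth function and removes the term $f^{-1}(i)$. Its only invariant is that a sum of weights stays below one. The same accounting proves the original theorem for the original algorithm. We also derive the guarantees for finite classes, bound mistakes under noise with no reduction to another learning model, and give a short proof of the tradeoff between mistakes and convergence time.
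\end{abstract}

\section{Introduction}

The classical theory of learning from positive examples asks the learner to name the language it is being shown \citep{gold,angluin}. Motivated by language models, \citet{km} asked only that it eventually produce new members of that language. \citet{kpr}, whom we abbreviate as KPR, then proposed counting the invalid outputs produced along the way. Their central theorem bounds this count by the logarithm of the target's inverse prior weight, plus a delay.

The generator is never told when it has erred, so a logarithmic bound is not obvious. It comes from a weight-doubling rule of \citet{joshi}, which for a finite class can be explained by counting cards.

\begin{example}[Double, then erase]\label{ex:cards}
Put one card for each of $N$ languages in a bag. Output an unseen element that is missing from the fewest cards, and duplicate those cards. When the adversary reveals its next example, discard every card that misses it. That example was a candidate for our own output, so we discard at least as many cards as we added. The bag thus ends every round with at most $N$ cards. The target's cards are never discarded and double at each mistake, so there are at most $\log_2N$ mistakes.
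\end{example}

For an infinite class, cards become summable weights, and a best output need not exist. If $L_i=\N\setminus\{i\}$, for instance, outputs can miss arbitrarily little weight, but each misses some. KPR work with a finite, growing set of languages. They must then account for weight that enters over time, and write off every round before the target is admitted. This suggests two questions.

\begin{quote}
\textbf{Q1.} \emph{Can countable classes be handled as directly as Example~\ref{ex:cards}?}\\[5pt]
\textbf{Q2.} \emph{Is the delay in the mistake bound necessary?}
\end{quote}

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A Short Proof of a Stronger Bound.} We answer yes to (Q1) and no to (Q2) in Theorem~\ref{thm:main}. All languages take part from the first round. Because mistakes are counted in integers, the initial weights can be rounded down for free. The room this leaves makes a nearly best output sufficient, and such an output always exists.

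\item \textbf{The Original Guarantees.} We measure the weight an element \emph{misses}, and treat doubling and erasing as consecutive steps. This replaces the calculation in KPR's weight lemma by two sentences. It also proves their theorem for their own algorithm (Theorem~\ref{thm:kpr}), and their joint bound on mistakes and convergence time for finite classes (Corollary~\ref{cor:finite}).

\item \textbf{Sharpness, Tradeoff and Noise.} The hypothesis of Theorem~\ref{thm:main} is exact for finite lists of mistake budgets (Lemma~\ref{lem:lower}). Sections~\ref{sec:infinite} and~\ref{sec:noise} give short treatments of the tradeoff with convergence time and of noisy streams. The main proof uses none of these results.
\end{enumerate}

\section{Related Work}

The closest works are \citet{joshi} and \citet{kpr}. The doubling rule, its softened form for noise, and the plan of comparing the target's weight with the total weight are due to Joshi et al., who treat finite classes of reward functions. They also note that a maximum which is not attained may be approximated. KPR bring the rule to generation and extend it to countable classes with a prior and a growth function. Our proof keeps the rule and the total-weight potential. What we contribute is the shorter accounting, and the strict invariant that makes the growth function unnecessary.

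Several ingredients are much older. Weighted voting over a countable class is a standard extension of halving \citep{littlestone,hutter}. A sum of powers of two, in which one player doubles terms and the other deletes them, is the potential used by \citet{es} for positional games. Our condition on budgets is a strict form of the inequality of \citet{kraft}.

Among later works, \citet{kosoy} uses a version of the doubling rule that also activates hypotheses over time. \citet{noregret} characterize the optimal uniform mistake bound of a class by a tree dimension, and \citet{jko} study polynomial-time generators. \citet{genlimit} determine the optimal deterministic tradeoffs between mistakes and convergence on staircase families, which include the class in Section~\ref{sec:tradeoff}.

\section{The Generation Game}

Let $\calX$ be a countably infinite universe and $\calL=\{L_1,L_2,\dots\}$ a finite or countable class of infinite subsets of $\calX$. An adversary chooses a target $L_i$ and a stream $x_1,x_2,\dots$ of distinct elements of $L_i$. In round $t\ge1$, an element is \emph{unseen} if it is not among $x_1,\dots,x_{t-1}$. The generator outputs an unseen element $\hat x_t$ and then receives $x_t$. Note that $x_t$ is itself unseen in round $t$. Generators are deterministic, and free choices may be resolved by any fixed rule. We say that $L$ \emph{misses} $x$ if $x\notin L$.

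\begin{definition}[Mistake Bound]
Round $t$ is a \emph{mistake} if the target misses $\hat x_t$. We write $M(\calG,i)$ for the supremum, over all streams from $L_i$, of the number of mistakes made by the generator $\calG$.
\end{definition}

A \emph{prior} consists of weights $w_0(i)\ge0$ and a number $0<W<\infty$ with $\sum_iw_0(i)\le W$. We use the conventions $\lfloor\log_2(W/0)\rfloor=\infty$ and $2^{-\infty}=0$.

\section{A Recipe with One Invariant}\label{sec:main}

We state the result in terms of the number of mistakes allowed on each language.

\begin{theorem}\label{thm:main}
Let the budgets $b_i\in\{0,1,2,\dots\}\cup\{\infty\}$ satisfy $\sum_i2^{-b_i-1}<1$. Then Algorithm~\ref{alg:main} has $M(\calG,i)\le b_i$ for all $i$. In particular, for every prior there is a generator with
\[
M(\calG,i)\le\lfloor\log_2(W/w_0(i))\rfloor\qquad\text{for all }i.
\]
\end{theorem}

The algorithm keeps a weight $v(i)\ge0$ for each language. Using the weights at the start of a round, define the \emph{total} $\Phi$ and the \emph{cost} $c(x)$ of an element by
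\[
\Phi=\sum_iv(i),\qquad c(x)=\sum_{i\,:\,x\notin L_i}v(i).
\]

\begin{algorithm}[H]
\caption{Double, then erase}\label{alg:main}
Start with $v(i)=2^{-b_i-1}$. In round $t=1,2,\dots$:
\begin{enumerate}
\item Output an unseen $\hat x_t$ with $c(\hat x_t)<\inf\{c(x):x\text{ unseen}\}+(1-\Phi)$.
\item \emph{Double} the weight of every language that misses $\hat x_t$.
\item Receive $x_t$, and \emph{erase} (set to zero) the weight of every language that misses $x_t$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:round}
For any summable nonnegative weights and any $\hat x_t,x_t$, the total after Steps 2 and 3 is at most $\Phi+c(\hat x_t)-c(x_t)$.
\end{lemma}

\begin{proof}
Doubling adds exactly $c(\hat x_t)$. It lowers no weight, so erasing then removes at least $c(x_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The total starts below $1$. If $\Phi<1$ at the start of round $t$, then Step 1 is possible by the definition of an infimum. Since $x_t$ is unseen, $c(\hat x_t)<c(x_t)+1-\Phi$, so by Lemma~\ref{lem:round} the total is again below $1$ when the round ends.

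Let $L_i$ be the target, with $b_i$ finite. Its weight is never erased, so after $k$ mistakes it equals $2^{k-b_i-1}$. This is less than $1$, and hence $k\le b_i$.

Given a prior, take $b_i=\lfloor\log_2(W/w_0(i))\rfloor$. Each nonzero term $2^{-b_i-1}$ is strictly less than $w_0(i)/W$, so these terms sum to less than $1$.
\end{proof}

\subsection{The Algorithm with a Growth Function}

Theorem~\ref{thm:main} already attains KPR's bound for every growth function at once. Their theorem is phrased as a guarantee for a specific algorithm, however, and Lemma~\ref{lem:round} gives that as well.

Fix a prior and a nondecreasing $f:\N\to\N$. In their algorithm, the languages $L_i$ with $i\le f(t)$ are \emph{active} in round $t$. A language becomes active with weight $w_0(i)$, or with weight $0$ if it has already missed an example. The output is an unseen element maximizing the weight of the active languages that contain it. The active weights then change as in Steps 2 and 3. Let $f^{-1}(i)=|\{t\ge1:f(t)<i\}|$, which may be infinite.

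\begin{theorem}[\citealp{kpr}, Section 4]\label{thm:kpr}
This algorithm has $M(\calG,i)\le f^{-1}(i)+\lfloor\log_2(W/w_0(i))\rfloor$ for all $i$.
\end{theorem}

\begin{proof}
Count each inactive language at its prior weight. The total then starts at most $W$, and activation cannot increase it. The output minimizes the cost computed over the active languages, so by Lemma~\ref{lem:round}, applied to those languages, an update cannot increase the total either. If $k$ mistakes occur while the target $L_i$ is active, then $2^kw_0(i)\le W$. There are only $f^{-1}(i)$ other rounds.
\end{proof}

KPR's algorithm consults only finitely many languages per round. Appendix~\ref{app:finite} shows that the bound of Theorem~\ref{thm:main} can also be attained with this property.

\section{Generating from Finite Classes}

\subsection{Few Mistakes and Fast Convergence}

Convergence time for finite classes is governed by the following parameter \citep{km,lrt}.

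\begin{definition}[Closure Dimension]
$\Cdim(\calL)$ is the largest size of an intersection of members of $\calL$ that is a finite set, or $0$ if there is no such intersection.
\end{definition}

\begin{corollary}[cf.\ \citealp{kpr}, Section 5]\label{cor:finite}
Every finite class $\calL$ has a generator that makes at most $\lfloor\log_2|\calL|\rfloor$ mistakes, and makes none once it has seen more than $\Cdim(\calL)$ examples.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with the uniform prior. The cost takes finitely many values, so we may choose an exact minimizer in Step 1. The languages of positive weight contain all examples so far. Once there are more than $\Cdim(\calL)$ examples, their intersection must be infinite, so some unseen element has cost $0$. Then $\hat x_t$ has cost $0$ too, and lies in the target.
\end{proof}

\begin{remark}
Put $d=\Cdim(\calL)$. If the adversary moves first in each round, the corollary gives a last mistake by round $d$ and at most $\min\{\lfloor\log_2|\calL|\rfloor,d\}$ mistakes. These are the bounds stated by KPR. If the generator moves first, $d$ becomes $d+1$ in both. The shift is unavoidable: two disjoint languages have $d=0$, yet the first output can be wrong.
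\end{remark}

\subsection{A Matching Lower Bound}

The threshold $1$ in our invariant cannot be improved. We see this from KPR's binary tree adversary, with leaves now allowed at different depths.

\begin{lemma}\label{lem:lower}
If nonnegative integers $b_1,\dots,b_N$ satisfy $\sum_i2^{-b_i-1}\ge1$, there is a class of $N$ languages on which every generator has $M(\calG,i)>b_i$ for some $i$.
\end{lemma}

\begin{proof}
Add the terms $2^{-b_i-1}$ from largest to smallest. Each partial sum is a multiple of the next term, as is $1$, so the terms in some index set $I$ sum to exactly $1$. Kraft's theorem says that finitely many positive integers $\ell_i$ with $\sum_i2^{-\ell_i}=1$ are the leaf depths of a binary tree in which every internal node has two children. Take such a tree, with leaves given by binary words $p_i$ of length $b_i+1$ for $i\in I$. Let $\calX$ be the set of nonempty binary words, and let $L_i$ consist of the prefixes and extensions of $p_i$ in $\calX$. Choose the other languages arbitrarily.

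The adversary walks down from the root, revealing the words it visits. In round $t$ it moves to a child $x_t$ that is not a prefix of $\hat x_t$. The nonempty proper prefixes of $x_t$ have all been seen, so $\hat x_t$ is not a prefix of $x_t$ either. Thus $\hat x_t$ is missed by every language whose leaf extends $x_t$. When the walk reaches a leaf $p_i$, the adversary continues with the rest of $L_i$. The first $b_i+1$ outputs were all mistakes.
\end{proof}

For $N\ge2$, taking $b_i=\lfloor\log_2N\rfloor-1$ recovers KPR's lower bound of $\lfloor\log_2N\rfloor$.

\section{Non-Uniform Bounds for Countable Classes}\label{sec:infinite}

\subsection{Logarithmically Many Mistakes}

Theorem~\ref{thm:main} with $w_0(i)=1/i^2$ and $W=\pi^2/6$ gives the following.

\begin{corollary}
Every countable class has a generator with $M(\calG,i)\le2\log_2i+\log_2(\pi^2/6)$ for all $i$.
\end{corollary}

With this prior and $f(t)=2^t$, KPR obtain leading coefficient $3$. A faster growth function would shrink their extra term, but $f^{-1}(i)$ is unbounded for every $f$.

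\subsection{The Price of Fast Convergence}\label{sec:tradeoff}

Let $m(L_k)$ be the largest size of a finite set obtained by intersecting $L_k$ with some of $L_1,\dots,L_{k-1}$, or $0$ if there is none. \citet{cp} give a generator whose last mistake on $L_k$ occurs by round $O(\max\{k,m(L_k)\})$. KPR show that such deadlines can force linearly many mistakes. We use their staircase of nested finite sets, with factorial step sizes so that one class handles every implied constant. One fixed stream per target suffices.

\begin{theorem}[cf.\ \citealp{kpr}, Section 6.3]\label{thm:tradeoff}
For every integer $K\ge1$ there is a countable class with the following property. If $C$ is a positive integer and, for every $k$, the generator $\calG$ makes no mistake on target $L_k$ after round $C\max\{k,m(L_k)\}$, then
\[
M(\calG,i)\ge i-\max\{1,C-K\}\qquad\text{for all }i.
\]
\end{theorem}

\begin{proof}
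Let $a_k=(K+k)!$ and $L_k=\{1,\dots,a_k\}\cup R_k$, where the $R_k$ are infinite sets disjoint from each other and from $\N$. Then $\max\{k,m(L_k)\}\le a_{k-1}$. Present $L_i$ starting with $1,2,\dots,a_i$, and consider any $k$ with $\max\{1,C-K\}\le k<i$. The history $1,\dots,a_k$ could also come from $L_k$, and $a_k\ge Ca_{k-1}$. So the output in round $a_k+1$ must be an unseen element of $L_k$. It therefore lies in $R_k$, and is a mistake for $L_i$.
\end{proof}

\begin{remark}
KPR state the bound $i-1$ for all $i\ge2$. Theorem~\ref{thm:tradeoff} gives this when the constant is fixed before the class (take $K=C$), and gives $i-O(1)$ when the class is fixed first. In the second order, $i-1$ cannot hold for all $i$. Indeed, KPR's greedy generator, run on the list $L_2,L_1,L_3,L_4,\dots$, never errs on $L_2$. It has a finite deadline for $L_1$ and unchanged deadline guarantees for $k\ge3$, so it meets the hypothesis for some $C$.
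\end{remark}

\section{Generating from Noisy Streams}\label{sec:noise}

Now let $x_1,x_2,\dots$ be any stream of distinct elements. Among the first $T$ rounds, let $M_i$ count those with $\hat x_t\notin L_i$, and let $E_i$ count those with $x_t\notin L_i$. KPR treat this setting by a reduction to learning from demonstrations. With the softened factors of \citet{joshi}, the proof in Section~\ref{sec:main} applies directly.

\begin{theorem}\label{thm:noise}
Let $0<\gamma\le3/4$, and let the weights $v_0(i)>0$ have sum less than $1$, or at most $1$ if the class is finite. There is a generator such that, for every stream and all $i$ and $T$,
\[
M_i\le(1+2\gamma)E_i+\gamma^{-1}\log_2(1/v_0(i)).
\]
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} from the weights $v_0$, multiplying by $1+\gamma$ in Step 2 and by $1-\gamma$ in Step 3. For a finite class, replace Step 1 by exact minimization. Step 2 adds $\gamma c(\hat x_t)$ and Step 3 removes at least $\gamma c(x_t)$. As before, the total stays below $1$ from round to round, or never increases in the finite case. Hence
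\[
v_0(i)(1+\gamma)^{M_i}(1-\gamma)^{E_i}\le1.
\]
Take logarithms and use $1-\gamma\ge(1+\gamma)^{-(1+2\gamma)}$ and $\log_2(1+\gamma)\ge\gamma$ (Appendix~\ref{app:ineq}).
\end{proof}

Uniform weights give KPR's finite-class bound $(1+2\gamma)E_i+\gamma^{-1}\log_2|\calL|$. The weights $1/(2i^2)$ give $(1+2\gamma)E_i+\gamma^{-1}(1+2\log_2i)$ for countable classes. This is a variant of their countable bound, which has additive term $(1+2/\gamma)\log_2i$ and does not count noise in roughly the first $\log_2i$ rounds.

\section{Open Directions}

Theorem~\ref{thm:main} and Lemma~\ref{lem:lower} decide which budgets can be met on every class, except in one case. (1) What happens when infinitely many budgets are finite and $\sum_i2^{-b_i-1}$ equals exactly $1$? (2) Step 1 of Algorithm~\ref{alg:main} may leave a choice of outputs. Can that freedom always be used to give each language a finite convergence deadline while keeping the same budgets?

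\appendix

\section{Consulting Finitely Many Languages per Round}\label{app:finite}

The bound of Theorem~\ref{thm:main} can be attained with the same finite optimization step that KPR use. Fix $\delta>0$ with $\sum_i2^{-b_i-1}\le1-\delta$, and choose $n_t$ with $\sum_{i>n_t}2^{-b_i-1}\le\delta4^{-t}$. In round $t$, replace Step 1 by minimizing the cost over $L_1,\dots,L_{n_t}$ only. Steps 2 and 3 still define all the weights, and the $n_t$ that are needed can be recomputed from the transcript.

Each weight has doubled at most $t-1$ times, so the ignored languages weigh at most $\delta2^{-t-1}$ together. Therefore $c(\hat x_t)-c(x_t)\le\delta2^{-t-1}$. By Lemma~\ref{lem:round}, the total at the end of every round is at most $1-\delta+\sum_{t\ge1}\delta2^{-t-1}<1$, and the mistake bound follows as before. No delay appears, because a language's weight already reflects the earlier mistakes when it is first consulted.

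\section{Inequalities from Section~\ref{sec:noise}}\label{app:ineq}

Concavity gives $\log_2(1+\gamma)\ge\gamma$ on $[0,1]$. For the other inequality, write
\[
\frac{(1+2\gamma)\ln(1+\gamma)+\ln(1-\gamma)}{\gamma^2}
=2\,\frac{\ln(1+\gamma)}{\gamma}+\frac{\ln(1-\gamma^2)}{\gamma^2}.
\]
The quotients on the right are slopes of chords from the origin of the concave functions $\ln(1+u)$ and $\ln(1-u)$, so both decrease in $\gamma$. It thus suffices to check nonnegativity at $\gamma=3/4$. There it reads $(7/4)^{5/2}\ge4$, which holds because $7^5=16807>16384=4^7$.

\end{document}
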